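# On Projection onto the Second-Order Feasibility Cone: A Short Proof and a Width-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cone $\mathcal F=\{y\in\mathbb R^n:\|My\|\le g^Ty\}$, where $M\in\mathbb R^{m\times n}$ and $n\ge 2$, under the hypothesis that $\mathcal F$ is regular. Belloni and Freund described $\mathcal F$ and its dual through the spectral decomposition of $M^TM-gg^T$. They used this description to project onto $\mathcal F$ at a cost that is doubly logarithmic in the accuracy and in the widths of the two cones. We give short, self-contained proofs of both results. A single formula replaces their six cases, and the mean value theorem replaces Smale's theory of approximate zeros. The widths drop out: for a unit vector $x$, we obtain primal and dual feasible solutions with duality gap at most $\sigma$ in $O(mn^2+n\ln\ln(1/\sigma))$ operations. As in their work, real arithmetic and square roots have unit cost, and the spectral decomposition is assumed to cost $O(mn^2)$ operations.

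## 1 Introduction and Main Results

We write $\|\cdot\|$ for the Euclidean norm and $K^*:=\{z: z^Ty\ge0\text{ for all }y\in K\}$ for the dual of a convex cone $K$. A closed convex cone is called *regular* when it has an interior point and contains no line. The standard second-order cone $\mathcal L:=\{s\in\mathbb R^n:\|(s_1,\dots,s_{n-1})\|\le s_n\}$ satisfies $\mathcal L^*=\mathcal L$. For $t\in\mathbb R$ we put $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$. In complexity bounds, $\ln\ln p$ is read as $1$ when $p\le e^e$.

A matrix $M\in\mathbb R^{m\times n}$ and a vector $g\in\mathbb R^n$ determine the second-order feasibility cone
$$\mathcal F:=\{y\in\mathbb R^n:\|My\|\le g^Ty\}.$$

**Assumption 1** *$n\ge2$ and $\mathcal F$ is regular.*

This follows from the hypotheses of Belloni and Freund [1], who require regularity, $\operatorname{rank}(M)\ge2$, and $g\ne0$. Let
$$B:=M^TM-gg^T=QDQ^T,$$
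where $Q$ is orthogonal with columns $Q_1,\dots,Q_n$ and $D$ is diagonal with entries $D_1\ge\dots\ge D_n$. The sign of $Q_n$ is chosen so that $g^TQ_n\ge0$.

We use the computational model of [1]. An arithmetic operation, comparison, or square root counts as one operation, and $Q$ and $D$ are assumed to be obtainable in $O(mn^2)$ operations. All of these computations are treated as exact.

The first result is the representation theorem of [1].

**Theorem 1** *Under Assumption 1 we have $D_{n-1}>0>D_n$, and the following hold for every $\kappa\ge0$:*

*(i) $\mathcal F=\{y: y^TBy\le0,\ Q_n^Ty\ge0\}$;*

*(ii) $\mathcal F^*=\{z: z^TB^{-1}z\le0,\ Q_n^Tz\ge0\}$;*

*(iii) the map $y\mapsto z=-\kappa By$ sends $\mathcal F$ into $\mathcal F^*$ and $\partial\mathcal F$ into $\partial\mathcal F^*$, with $y^Tz=0$ when $y\in\partial\mathcal F$;*

*(iv) the map $z\mapsto y=-\kappa B^{-1}z$ sends $\mathcal F^*$ into $\mathcal F$ and $\partial\mathcal F^*$ into $\partial\mathcal F$, with $y^Tz=0$ when $z\in\partial\mathcal F^*$.*

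Thus $\mathcal F$ is an ellipsoidal cone. The geometry of such cones, including their duals, is well understood; see Lu and Chen [4] and the survey of Seeger and Torki [7]. Our proof in Section 2 uses the standard device of mapping the cone linearly onto $\mathcal L$.

For a given $x\in\mathbb R^n$, the projection problem and its dual are
$$\mathcal P:\ \min_y\{\|y-x\|: y\in\mathcal F\},\qquad \mathcal D:\ \max_z\{-x^Tz: \|z\|\le1,\ z\in\mathcal F^*\}.\tag{1}$$
The *duality gap* of a feasible pair $(y,z)$ is $G:=\|y-x\|+x^Tz$. It is nonnegative because $-x^Tz\le(y-x)^Tz\le\|y-x\|$.

Motivated by the re-scaled perceptron algorithm [2], Belloni and Freund showed in their main complexity theorem [1, Theorem 2] that, for $\|x\|=1$, a gap of at most $\sigma$ can be reached in
$$O\big(mn^2+n\ln\ln(1/\sigma)+n\ln\ln(1/\min\{\tau_{\mathcal F},\tau_{\mathcal F^*}\})\big)$$
operations. Here the *width* $\tau_K$ is the largest radius of a ball in $K$ whose center has norm at most one. We prove this bound with its last term removed.

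**Theorem 2** *Suppose that Assumption 1 holds, $\|x\|=1$, and $0<\sigma\le1$. In the model above, a feasible pair $(y,z)$ for (1) with $G\le\sigma$ can be computed in $O(mn^2+n\ln\ln(1/\sigma))$ operations.*

The proof in [1] is the only one we know of a doubly logarithmic bound for (1). It divides $\mathbb R^n$ into six regions and treats half of them through a polar pair of problems. In the two hardest regions it solves an equation for a Lagrange multiplier, using Smale's criterion [8], two families of search intervals, and separate estimates for a convex and a concave branch. More recently, Lin, Xiong, Ge, and Ye [3, Theorem 2] described the projection in four cases. They rewrite the multiplier equation in monotone form and solve it to accuracy $\varepsilon$ by bisection in $O(n\log(1/\varepsilon))$ operations.

Several ingredients of our proof come from this literature. Writing $x$ as a difference of orthogonal points of $\mathcal F$ and $\mathcal F^*$ is Moreau's decomposition [6], and approximate decompositions are used in [1]. Running binary search on a geometric scale and then Newton's method is the idea of Ye [9, 10], which [1] also follows.

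The simplification comes from the choice of unknown. In place of the multiplier, we use the smaller of the heights of the two points along the axis $Q_n$. One formula then serves for every $x$. It leads to a secular equation of the kind familiar from trust-region methods [5], whose function is convex and decreasing. We only need to search for its root in $[\sigma^2/2,1]$, whatever the cone. None of the cited results is used in the proofs below.

## 2 Proof of the Representation Result

**Proof of Theorem 1:** Since $y^TBy=\|My\|^2-(g^Ty)^2$, we have
$$\{y:y^TBy\le0\}=\mathcal F\cup-\mathcal F.\tag{2}$$
If a point of this set has $g^Ty=0$, then $My=0$. The point then lies in $\mathcal F\cap-\mathcal F$, which is $\{0\}$ by regularity. Therefore
$$y\ne0,\quad y^TBy\le0\quad\Longrightarrow\quad g^Ty\ne0.\tag{3}$$
The plane spanned by $Q_{n-1}$ and $Q_n$ contains a nonzero $y$ orthogonal to $g$. By (3) it has $y^TBy>0$, so $D_{n-1}>0$. If $D_n\ge0$, then (2) would confine $\mathcal F$ to the line spanned by $Q_n$, contrary to Assumption 1. Hence $D_n<0$.

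The right-hand sides of (i) and (ii) are therefore $\mathcal E:=Q|D|^{-1/2}\mathcal L$ and $Q|D|^{1/2}\mathcal L$, respectively, where $|D|$ is the entrywise absolute value of $D$.

(i) By (2), $\mathcal E\cup-\mathcal E=\mathcal F\cup-\mathcal F$. The set $\mathcal E\setminus\{0\}$ is convex and contains $Q_n$, and by (3) the function $g^Ty$ has no zero on it. Since $g^TQ_n\ge0$, this function is positive there, so $\mathcal E\subset\mathcal F$. It follows that $\mathcal F\cap-\mathcal E\subset\mathcal F\cap-\mathcal F=\{0\}$, and thus $\mathcal F=\mathcal E$.

(ii) For invertible $T$ we have $(T\mathcal L)^*=T^{-T}\mathcal L^*=T^{-T}\mathcal L$. Take $T=Q|D|^{-1/2}$.

(iii) and (iv) The matrix $J:=\operatorname{diag}(-1,\dots,-1,1)$ satisfies $J\mathcal L=\mathcal L$ and $-BQ|D|^{-1/2}=Q|D|^{1/2}J$. So $-B$ is an invertible linear map taking $\mathcal F$ onto $\mathcal F^*$, and hence $\partial\mathcal F$ onto $\partial\mathcal F^*$. All four sets are closed under multiplication by $\kappa\ge0$. Orthogonality follows because $y^TBy=0$ on $\partial\mathcal F$ and $z^TB^{-1}z=0$ on $\partial\mathcal F^*$. ■

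## 3 An Algorithm for Approximately Solving (1)

### 3.1 Decompositions and the Duality Gap

It suffices to find a nearly orthogonal decomposition of $x$.

**Proposition 1** *Suppose that $x=y-w$ with $y\in\mathcal F$, $w\in\mathcal F^*$, and $y^Tw\le\sigma^2$. Set $z:=w/\|w\|$ if $\|w\|>\sigma$, and $z:=0$ otherwise. Then $(y,z)$ is feasible for (1) and $G\le\sigma$.*

**Proof:** Feasibility is clear. If $\|w\|\le\sigma$, then $G=\|w\|\le\sigma$. Otherwise
$$G=\|w\|+\frac{(y-w)^Tw}{\|w\|}=\frac{y^Tw}{\|w\|}\le\sigma.\qquad■$$

### 3.2 One Family of Decompositions

We now express all vectors in the orthonormal basis $Q_1,\dots,Q_n$, and write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $A$ be the diagonal matrix with entries $a_i:=D_i/|D_n|>0$ for $i=1,\dots,n-1$. In these coordinates Theorem 1 says
$$\mathcal F=\{(v,s):\sqrt{v^TAv}\le s\},\qquad\mathcal F^*=\{(v,s):\sqrt{v^TA^{-1}v}\le s\}.\tag{4}$$
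For $h>0$ define
$$\begin{gathered}\alpha:=h+t^+,\qquad\beta:=h+t^-,\qquad q:=(\alpha I+\beta A)^{-1}u,\\ y:=\alpha\,(q,1),\qquad w:=\beta\,(-Aq,1),\end{gathered}\tag{5}$$
and let $f(h):=q^TAq$.

**Proposition 2** *For every $h>0$ the vectors in (5) satisfy*
$$y-w=x\qquad\text{and}\qquad y^Tw=(h+|t|)\,h\,(1-f(h)).$$
*If $f(h)\le1$, then $y\in\mathcal F$ and $w\in\mathcal F^*$.*

**Proof:** We have $y-w=((\alpha I+\beta A)q,\ \alpha-\beta)=(u,t)$. Next, $y^Tw=\alpha\beta(1-q^TAq)$ and $\alpha\beta=h(h+|t|)$. The last claim follows from (4), because $(Aq)^TA^{-1}(Aq)=q^TAq=f(h)$. ■

Since $\alpha+\beta a_i=(1+a_i)h+t^++a_it^-$, we can write
$$f(h)=\sum_{i=1}^{n-1}\frac{c_i}{(h+b_i)^2},\tag{6}$$
where
$$b_i:=\frac{t^++a_it^-}{1+a_i}\ge0,\qquad 0\le c_i:=\frac{a_iu_i^2}{(1+a_i)^2}\le\frac{u_i^2}{4}.$$
When $\|x\|=1$ this gives $\sum_ic_i\le1/4$. The next proposition, proved in Section 4, needs no further information about the coefficients. This is why the widths play no role.

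**Proposition 3** *Let $f$ have the form (6) with $b_i\ge0$, $c_i\ge0$, and $\sum_ic_i\le1/4$, and let $0<\delta\le1/2$. Then a number $h\in(0,1]$ with*
$$0\le h\,(1-f(h))\le\delta$$
*can be computed in $O(n\ln\ln(1/\delta))$ operations.*

**Proof of Theorem 2:** Compute $Q$, $D$, the coordinates $(u,t)=Q^Tx$, and the coefficients in (6). This takes $O(mn^2)$ operations. Apply Proposition 3 with $\delta:=\sigma^2/2$ to obtain $h$ in $O(n\ln\ln(1/\sigma))$ operations, and form $y$ and $w$ by (5).

We have $f(h)\le1$ and $h+|t|\le2$. Proposition 2 therefore gives $x=y-w$, $y\in\mathcal F$, $w\in\mathcal F^*$, and $y^Tw\le2\delta=\sigma^2$. Proposition 1 supplies $z$ with $G\le\sigma$. Returning $y$ and $z$ to the original coordinates takes $O(n^2)$ operations. ■

**Remark 1 Relation to the multiplier.** *For $t\neq0$, the point $y$ in (5) is, in the original coordinates, the point $Q(I+\gamma D)^{-1}Q^Tx$ of [1, equation (8)] with $\gamma=\beta/(\alpha|D_n|)$. As $t\to0$, every fixed $h>0$ gives $\gamma\to1/|D_n|$, where $I+\gamma D$ is singular. The parameter $\gamma$ thus degenerates near the hyperplane $t=0$, which receives separate treatment in [1]. Formula (5) has no such singularity.*

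## 4 Proof of Proposition 3

If $f(\delta)\le1$, then $h=\delta$ has the required property. Assume from now on that $f(\delta)>1$. Then some $c_i$ is positive, so
$$f'(h)=-2\sum_{i=1}^{n-1}\frac{c_i}{(h+b_i)^3}<0\qquad\text{for all }h>0.$$
Since $f(1/2)\le4\sum_ic_i\le1$, the equation $f(r)=1$ has a unique positive root, and $\delta<r\le1/2$.

### 4.1 Properties of $f$ and the Newton Step

For $0<h\le\xi$ we have $h/\xi\le(h+b_i)/(\xi+b_i)\le1$. Comparing the sums term by term gives
$$\frac{f(\xi)}{f(h)}\ge\Big(\frac h\xi\Big)^2\qquad\text{and}\qquad\Big(\frac h\xi\Big)^3\le\frac{f'(\xi)}{f'(h)}\le1.\tag{7}$$

**Lemma 1** *Let $0<h\le r$, and let $\hat h:=h-(f(h)-1)/f'(h)$ be the Newton iterate. Then $h\le\hat h\le r$ and*
$$1-\hat h/r\le3\,(1-h/r)^2.$$

**Proof:** By the mean value theorem, $f(h)-1=f'(\xi)(h-r)$ for some $\xi\in[h,r]$. Hence $\hat h=h+\theta(r-h)$ with $\theta:=f'(\xi)/f'(h)$. By (7), $(h/r)^3\le\theta\le1$, so $h\le\hat h\le r$. Writing $\varepsilon:=1-h/r$, we obtain
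$$1-\hat h/r=(1-\theta)\varepsilon\le\big(1-(1-\varepsilon)^3\big)\varepsilon\le3\varepsilon^2.\qquad■$$

### 4.2 Computing $h$

Let $k$ be the least nonnegative integer with $2^{-2^k}\le\delta$. It is found by repeatedly squaring $1/2$, and $k=O(\ln\ln(1/\delta))$. Consider the following method.

1. Start with $[L,U]:=[\delta,1]$. Repeat $k+2$ times: compute $\mu:=\sqrt{LU}$, and set $L:=\mu$ if $f(\mu)>1$ and $U:=\mu$ otherwise.
2. Take $k$ Newton steps from $h_0:=L$, producing $h_1,\dots,h_k$.
3. Return $h:=h_k+\delta/2$.

**Proof of Proposition 3:** Step 1 maintains $L<r\le U$, and each repetition replaces $U/L$ by its square root. This ratio starts at $1/\delta\le2^{2^k}$, so it ends at most $2^{1/4}<6/5$.

Put $\varepsilon_j:=1-h_j/r$. Then $0\le3\varepsilon_0\le1/2$, and Lemma 1 gives $0\le3\varepsilon_{j+1}\le(3\varepsilon_j)^2$. Therefore $3\varepsilon_k\le2^{-2^k}\le\delta$, and $0\le r-h_k=r\varepsilon_k\le\delta/2$.

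The returned value consequently satisfies $r\le h\le r+\delta/2\le1$. Monotonicity gives $f(h)\le1$, and (7) gives $f(h)\ge(r/h)^2$. Hence
$$0\le h\,(1-f(h))\le\frac{h^2-r^2}{h}\le2(h-r)\le\delta.$$
Counting the initial test of $f(\delta)$, the method evaluates $f$ at most $2k+3$ times and $f'$ at most $k$ times. Each evaluation takes $O(n)$ operations. ■
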